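\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\C}{\mathbf{C}}

\begin{document}

\title{Spectral Peaks: A Sharp, Two-Sided Analysis of Wavelet Attacks on Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial inputs to weather forecasting models are harder to detect when they retain the autocorrelation of the data. The FABLE attack therefore favors Haar detail coefficients, citing a theorem that they are no more damaging to perturb than approximation coefficients whenever their $\ell_1$ norm is smaller. In this paper, we show that this statement is false and replace it with a sharp one. For every signal of length $T$ and every budget $\epsilon$, the worst-case distortion from a sub-band has order $T^2\epsilon^2+T\epsilon M$, where $M$ is the spectral peak of the filtered signal. For large budgets we find its exact value. On smooth signals, the ratio of detail to approximation distortion has order $\epsilon+1/T$ for $\epsilon\le1$, which is the smallest possible. Under the $\ell_1$ assumption alone, its largest value is $1+\Theta(\min\{\sqrt T,1/\epsilon\})$. We also give sharp estimates for the normalized autocorrelation, where the largest ratio is $\Theta(\min\{\sqrt T,1+\epsilon^{-2/3}\})$, and for all eight sub-bands of the 3D transform.
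\end{abstract}

\begin{IEEEkeywords}
Adversarial Robustness, Autocorrelation, Wavelet Transform, Weather Forecasting.
\end{IEEEkeywords}

\section{Introduction}
Learned models now compete with numerical weather prediction~\cite{lam,bi}, and decisions with high economic stakes may come to depend on them. An attacker who can alter their inputs can also steer their forecasts. One way to notice such tampering is to check the temporal dependencies of the inputs. It is thus useful to know how far a bounded perturbation can move these dependencies, and how the answer varies with the frequency band in which the perturbation lies.

Deng et al.~\cite{fable} addressed this question when designing the FABLE attack. Their Theorem~1 concerns a standardized signal whose Haar detail coefficients have no more $\ell_1$ mass than its approximation coefficients. It asserts that the worst-case change in autocorrelation from perturbing the details is at most that from perturbing the approximation. The proof bounds both worst cases from above and then compares the two bounds. As we will see, the worst cases themselves can be ordered the other way.

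A satisfactory comparison should be (1) \textit{two-sided}, since ordering two suprema needs a lower bound on one of them, (2) \textit{quantitative}, telling us how much a change of sub-band gains, and (3) \textit{applicable to the reported metric}, which re-standardizes the perturbed series and is averaged over a spatial grid.

We give such a comparison in terms of the spectral peak of each sub-band. Theorem~\ref{thm:peak} determines the worst case for every signal and budget up to absolute constants, with and without re-standardization. For smooth signals, it improves the factor $1$ asserted in~\cite{fable} to the optimal $O(\epsilon+1/T)$. Theorem~\ref{thm:exact} finds the worst case exactly at large budgets, where the asserted order is reversed for almost every standardized signal. Theorem~\ref{thm:factor} identifies the best factor that the $\ell_1$ assumption can provide.

\section{Related works}
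Attacks on weather models have been developed by Imgrund et al.~\cite{imgrund} for diffusion-based forecasters and by Arif et al.~\cite{arif} for targeted evasion. These studies construct attacks and evaluate them empirically. To our knowledge, Theorem~1 of~\cite{fable} is the only earlier statement comparing the worst-case autocorrelation distortion of wavelet sub-bands.

The closest mathematical results compare the $\ell_\infty\to\ell_1$ and spectral norms of a convolution. Kohayakawa, R\"odl, and Schacht~\cite{krs} proved their equivalence for abelian Cayley graphs, with an argument attributed to Gowers, and Conlon and Zhao~\cite{cz} treated all finite groups. We borrow from the abelian case the idea of testing against a sinusoid. Our operator is symmetrized, downsampled, and confined to a window, so the test at the peak frequency can vanish. Re-standardization adds further cancellation. We handle both effects by using frequencies near the peak.

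Our exact formula rests on a stability property of sign sequences with nearly maximal autocorrelation. It is in the spirit of the linearity test of Blum, Luby, and Rubinfeld~\cite{blr} and the near-extremizer theorem for Gowers norms on intervals of Eisner and Tao~\cite{et}. We prove the explicit version that we need. We also use the Hardy--Littlewood strong summability argument~\cite{zygmund}, the Rudin--Shapiro sequences~\cite{rudin}, and the shifted coefficients familiar from translation-invariant denoising~\cite{cd}.

\section{Preliminaries}
Let $\X=(X_1,\dots,X_T)$ be a real signal with $T=2n\ge12$. This includes the window length $12$ used in~\cite{fable}. We call $\X$ \textbf{\textit{standardized}} if $\sum_tX_t=0$ and $\|\X\|_2^2=T$. Finite sequences are extended by zero, and $\widehat\Y(\theta)=\sum_tY_te^{-it\theta}$. The \textbf{\textit{autocorrelation}} of $\Y\in\mathbb R^T$ is $\rho_\Y(l)=\sum_tY_tY_{t+l}$. If $\Y$ is nonconstant with mean $\overline Y$, its \textbf{\textit{normalized autocorrelation}} is $\widetilde\rho_\Y=\rho_{\Y-\overline Y\mathbf 1}/\|\Y-\overline Y\mathbf 1\|_2^2$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.

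\subsection{Wavelet Transform}
Let $f\in\{L,H\}$, and read $\pm$ as $+$ for $L$ and $-$ for $H$. Define the filtered signal and its \textbf{\textit{spectral peak}} by
\[
b^f_j=\frac{X_{j-1}\pm X_j}{\sqrt2}\quad(1\le j\le T+1),\qquad M_f=\|\widehat{b^f}\|_\infty .
\]
Equivalently, $M_L=\sqrt2\max_\theta|\cos(\theta/2)\widehat\X(\theta)|$ and $M_H=\sqrt2\max_\theta|\sin(\theta/2)\widehat\X(\theta)|$. The Haar approximation and detail coefficients are $C^f_k=b^f_{2k}$ for $1\le k\le n$. The \textit{shifted} coefficients are $\check C^f_k=b^f_{2k+1}$ for $0\le k\le n$. Since $2\widehat{\C^f}(2\theta)=\widehat{b^f}(\theta)+\widehat{b^f}(\theta+\pi)$,
\begin{equation}\label{eq:CM}
\|\C^f\|_2\le\|\widehat{\C^f}\|_\infty\le M_f .
\end{equation}
Adding $\delta\in\mathbb R^n$ to $\C^f$ adds to $\X$ the signal $U^f\delta$, whose entries at $2k-1$ and $2k$ are $\delta_k/\sqrt2$ and $\pm\delta_k/\sqrt2$. The map $U^f$ is an isometry, and
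\begin{equation}\label{eq:expand}
\Delta_\delta:=\rho_{\X+U^f\delta}-\rho_\X=g_\delta+\rho_{U^f\delta},\qquad
g_\delta(l)=\sum_{k=1}^n\delta_k\big(b^f_{2k+l}+b^f_{2k-l}\big).
\end{equation}

\subsection{Problem Statement}
For an even sequence $q$ supported on $|l|<T$, write $\|q\|_*=\sum_{l\ge0}|q(l)|=\frac12(|q(0)|+\|q\|_1)$. The triangle and Cauchy--Schwarz inequalities give
\begin{gather}
\tfrac12\|\widehat q\|_\infty\le\|q\|_*\le\sqrt{(T+1)/2}\,\|q\|_2,\label{eq:norm}\\
\|\rho_\Y\|_*\le\tfrac12\big(\|\Y\|_1^2+\|\Y\|_2^2\big)\le\tfrac{T+1}2\|\Y\|_2^2 .\label{eq:quad}
\end{gather}
The \textbf{\textit{worst-case distortions}} of sub-band $f$ at budget $\epsilon>0$ are
\[
S_f=\sup_{\|\delta\|_\infty\le\epsilon}\|\Delta_\delta\|_*,\qquad
\widetilde S_f=\sup_{\|\delta\|_\infty\le\epsilon}\|\widetilde\rho_{\X+U^f\delta}-\widetilde\rho_\X\|_* .
\]
The second supremum omits any $\delta$ that makes the signal constant. The quantity $S_f$ is the one analyzed in the proof of Theorem~1 of~\cite{fable}, while $\widetilde S_f$ corresponds to the metric in its experiments. That theorem asserts $S_H\le S_L$ for standardized signals satisfying
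\begin{equation}\label{eq:hyp}
\|\C^H\|_1\le\|\C^L\|_1 .
\end{equation}

\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Goal:} Determine $S_f$ and $\widetilde S_f$ from $\X$ and $\epsilon$, measure the gain from perturbing details, and find the best comparison that follows from \eqref{eq:hyp}.
\end{minipage}}
\vspace{0.3cm}

Replacing $X_t$ by $(-1)^{t-1}X_t$ multiplies $\rho_\X(l)$ by $(-1)^l$. It exchanges $L$ and $H$ in $S_f$, $M_f$, $\C^f$, and $\|\check\C^f\|_1$. We call this operation \textit{modulation}. Throughout, $\kappa=T(T+1)/4$.

\section{Feasibility of an $\ell_1$ Criterion}
We begin with what $\ell_1$ norms do control.

\begin{proposition}\label{prop:l1}
For every $\X$, $\epsilon$, and $f$,
\[
(T+1)\,\epsilon\,\Big|\sum_kC^f_k\Big|\le S_f-\kappa\epsilon^2\le\epsilon\big[(n+1)\|\C^f\|_1+n\|\check\C^f\|_1\big].
\]
\end{proposition}
\begin{proof}
By \eqref{eq:quad}, $\|\rho_{U^f\delta}\|_*\le\kappa\epsilon^2$. By \eqref{eq:expand}, $|g_\delta(0)|\le2\epsilon\|\C^f\|_1$ and $\|g_\delta\|_1\le2n\epsilon\|b^f\|_1$. This proves the upper bound. For the lower bound, modulation lets us take $f=L$, and then $\sum_jb^L_j=2\sum_kC^L_k$. The choices $\delta=\pm\epsilon\mathbf 1$ give $\sum_{l\ge0}\Delta_\delta(l)=\kappa\epsilon^2\pm(T+1)\epsilon\sum_kC^L_k$.
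\end{proof}

Hence $S_H\le S_L$ holds at all budgets if $\max\{\|\C^H\|_1,\|\check\C^H\|_1\}\le|\sum_kC^L_k|$. Every nonnegative signal, such as raw precipitation, meets this condition. For standardized signals, however, $\sum_kC_k^L=0$, and \eqref{eq:hyp} is no substitute.

\begin{example}\label{ex:counter}
Concatenate $\lfloor T/4\rfloor$ copies of $(0,-1,1,0)$, pad with zeros, and rescale so that the signal is standardized. Then $\check\C^L=0$ and
\[
\|\C^L\|_1=\|\C^H\|_1=\sum_kC^H_k=B:=\sqrt{T\lfloor T/4\rfloor}.
\]
Thus \eqref{eq:hyp} holds, yet for every $\epsilon>0$,
\begin{equation}\label{eq:counter}
S_L\le\kappa\epsilon^2+(n+1)B\epsilon<\kappa\epsilon^2+(2n+1)B\epsilon\le S_H .
\end{equation}
For $T=12$, this reads $S_L\le39\epsilon^2+42\epsilon$ and $S_H\ge39\epsilon^2+78\epsilon$.
\end{example}

Theorem~1 of~\cite{fable} therefore \emph{\textbf{fails at every length and every budget}} considered here. The gap lies in Step~3 of its proof, where each supremum is equated with its upper bound.

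\section{Proposed Criterion: Spectral Peaks}

\subsection{Distortion of a Sub-band}
Our main theorem describes the worst case for each individual signal.

\begin{theorem}\label{thm:peak}
Let $f\in\{L,H\}$.

(a) For every $\X$ and every $\epsilon>0$,
\[
\max\Big\{\kappa\epsilon^2,\ \frac{T\epsilon M_f}{16}\Big\}\le S_f\le\kappa\epsilon^2+(T+1)\epsilon M_f .
\]

(b) Let $\X$ be standardized and let $\tau=\|\widetilde\rho_\X\|_*$. For $0<\epsilon\le1$,
\[
\widetilde S_f\asymp T\epsilon^2+\epsilon M_f+\frac{\epsilon\,\tau}{T}\|\C^f\|_1 .
\]
For $\epsilon\ge1$, $\widetilde S_f\asymp T$.
\end{theorem}

\begin{remark}\label{rem:filter}
Part (a) extends to other wavelets, including the Daubechies family. Let $h$ be a real filter supported on $\{1-T,\dots,0\}$ whose even translates are orthonormal. Perturb the zero-extended signal by $\sum_{k=1}^n\delta_kh_{t-2k}$ and sum the distortion over all lags $l\ge0$. The worst case is then $\asymp T^2\epsilon^2+T\epsilon\|\widehat h\widehat\X\|_\infty$.
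\end{remark}

The gain from perturbing details can now be read off. Let $V=\sum_{t=0}^T|X_{t+1}-X_t|$ be the total variation of the signal.

\begin{corollary}\label{cor:gain}
(a) For every $\X$ and $\epsilon$,
\[
\frac{S_H}{S_L}\asymp\frac{M_H+T\epsilon}{M_L+T\epsilon},
\]
and $S_H\le S_L$ whenever $M_H+T\epsilon/4\le M_L/18$.

(b) If $\X$ is standardized and $\epsilon\le1$, then
\[
\epsilon+\frac1T\lesssim\frac{S_H}{S_L}\le2V\epsilon+\frac{6V^2}T .
\]
The same bounds hold for $\widetilde S_H/\widetilde S_L$ up to absolute constants.
\end{corollary}

For signals with $V=O(1)$, such as one period of a sinusoid, both ratios have order exactly $\epsilon+1/T$. No standardized signal has a ratio of smaller order.

\subsection{Comparison at Larger Budgets}
Once $T\epsilon$ exceeds the spectral peaks, the common term $\kappa\epsilon^2$ dominates, and constant-factor estimates cannot order the sub-bands. The next theorem supplies the second term.

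\begin{theorem}\label{thm:exact}
For every $\X$, $\epsilon$, and $f$,
\[
S_f=\kappa\epsilon^2+(T+1)\,\epsilon\,\Big|\sum_kC^f_k\Big|+\mathcal E_f,\qquad 0\le\mathcal E_f\lesssim M_f^2 .
\]
Moreover, $\mathcal E_f=0$ whenever $\epsilon\ge23\|\X\|_\infty$.
\end{theorem}

\begin{remark}
For a standardized signal and $\epsilon\ge23\|\X\|_\infty$, we get $S_H-S_L=(T+1)\epsilon|\sum_kC^H_k|$. This is positive outside a hyperplane. The order of the remainder cannot be lowered uniformly in $\epsilon$: if $\sum_kC_k^f=0$ and $\epsilon=M_f/(8T+8)$, Theorem~\ref{thm:peak}(a) gives $\mathcal E_f\ge\frac{T}{256(T+1)}M_f^2$.
\end{remark}

Both the gain and the reversal occur for red noise, a standard model of weather anomalies.

\begin{corollary}\label{cor:red}
Fix $0<\phi<1$. Let $\X$ be a standardized window of a stationary Gaussian AR(1) process with coefficient $\phi$, and let $\epsilon_T\sqrt T/\log T\to\infty$. With probability tending to one as $T\to\infty$, condition \eqref{eq:hyp} holds, $S_H/S_L\asymp1-\phi$ for all $\epsilon\le\sqrt{(1-\phi)(\log T)/T}$, and $S_H>S_L$ for all $\epsilon\ge\epsilon_T$.
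\end{corollary}

\subsection{The Best Factor under the $\ell_1$ Assumption}
Let $K(T,\epsilon)$ and $\widetilde K(T,\epsilon)$ be the suprema of $S_H/S_L$ and $\widetilde S_H/\widetilde S_L$ over standardized signals satisfying \eqref{eq:hyp}. The assertion of~\cite{fable} is that $K\le1$. Its correct form is as follows.

\begin{theorem}\label{thm:factor}
For all even $T\ge12$ and all $\epsilon>0$,
\[
K(T,\epsilon)-1\asymp\min\{\sqrt T,\ \epsilon^{-1}\},\qquad
\widetilde K(T,\epsilon)\asymp\min\{\sqrt T,\ 1+\epsilon^{-2/3}\}.
\]
\end{theorem}

\subsection{The 3D Sub-bands}
Now let $\X\in\mathbb R^{T\times r\times c}$ with $r$ and $c$ even. Suppose that the series $\X_{ij}$ at each location has standard deviation $\sigma_{ij}>0$, and write $\X^\circ_{ij}$ for its standardized version. The temporal realisticness metric of~\cite{fable} is
\[
R_T(\X',\X)=\frac1{rcT}\sum_{i,j}\|\widetilde\rho_{\X'_{ij}}-\widetilde\rho_{\X_{ij}}\|_* .
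\]
A 3D Haar sub-band is indexed by $f_1f_2f_3$, where $f_1$ is the temporal filter.

\begin{corollary}\label{cor:3d}
Let $\X'$ range over the perturbations of sub-band $f_1f_2f_3$ by at most $\epsilon$ per coefficient for which $R_T$ is defined. Then
\[
\tfrac14\Sigma_{f_1}\le\sup_{\X'}R_T(\X',\X)\le\Sigma_{f_1},\qquad
\Sigma_{f}=\frac1{rcT}\sum_{i,j}\widetilde S_{f}\Big(\X^\circ_{ij},\frac{\epsilon}{2\sigma_{ij}}\Big).
\]
\end{corollary}

Together with Theorem~\ref{thm:peak}(b), this determines the worst-case $R_T$ of all eight sub-bands up to absolute constants. The remaining \textbf{proofs} for this section are in Appendices~\ref{app:peak}--\ref{app:cor}.

\section{Discussion and Implications}
The preference for details in FABLE is well founded for smooth signals and small budgets, where the gain is much larger than was claimed. By Corollary~\ref{cor:3d}, this gain in $R_T$ comes from the temporal filter. The worst cases for \texttt{LHH} and \texttt{LLL} are within a factor of $4$, and so are those for \texttt{HLL} and \texttt{HHH}. A penalty that only counts high-pass filters does not capture this distinction. For a defender, Corollary~\ref{cor:gain} shows that the autocorrelation of a smooth series is a comparatively insensitive indicator of tampering with its details. All of these statements concern worst cases, and they do not dispute the experiments in~\cite{fable}.

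\section{Conclusion and future works}
We determined the worst-case autocorrelation distortion of a Haar sub-band up to absolute constants for all signals and budgets, and exactly for large budgets in the unnormalized case. This yields the optimal gain on smooth signals and the sharp factor under the $\ell_1$ assumption.

Our constants are not optimized, and Corollary~\ref{cor:gain} certifies a gain only for long windows. Better constants would make it useful at $T=12$. Other directions are the corresponding comparison for Moran's I and the range of budgets left open in Corollary~\ref{cor:red}.

\appendices

\section{Proof of Theorem~\ref{thm:peak}}\label{app:peak}
We drop the index $f$. The case $\X=0$ follows from Proposition~\ref{prop:l1}, so assume $M>0$.

\vspace{0.2cm}
\noindent\textbf{Step 1: Upper bound in (a).}
By \eqref{eq:expand},
\begin{equation}\label{eq:ghat}
\widehat g_\delta(\theta)=2\operatorname{Re}\Big(\widehat b(\theta)\sum_k\delta_ke^{2ik\theta}\Big).
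\end{equation}
Parseval's identity gives $\|g_\delta\|_2\le2M\|\delta\|_2$, and so \eqref{eq:norm} yields
\begin{equation}\label{eq:lin}
\|g_\delta\|_*\le\sqrt{2(T+1)}\,M\|\delta\|_2 .
\end{equation}
This is at most $(T+1)\epsilon M$ when $\|\delta\|_2\le\epsilon\sqrt n$. Adding \eqref{eq:quad} proves the upper bound.

\vspace{0.2cm}
\noindent\textbf{Step 2: Lower bound in (a).}
Proposition~\ref{prop:l1} gives $S\ge\kappa\epsilon^2$. Since $2g_\delta=\Delta_\delta-\Delta_{-\delta}$, we also have $S\ge\|g_\delta\|_*$ whenever $\|\delta\|_\infty\le\epsilon$.

We use the lemma of M. Riesz~\cite[Sec.~5.1]{be}: if a real trigonometric polynomial $p$ of degree at most $n$ has $p(\theta_0)=\|p\|_\infty$, then $p(\theta_0+t)\ge\|p\|_\infty\cos nt$ for $|t|\le\pi/(2n)$. Apply it to $\operatorname{Re}(e^{i\psi}e^{i(n+1)\theta}\widehat b(\theta))$, with $\psi$ chosen so that the maximum is $M$. We obtain a closed interval $I$ of length $\pi/(2n)$ on which $|\widehat b|\ge M/\sqrt2$. For $\theta\in I$, put
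\[
z_\theta=\big(\cos(2k\theta+\arg\widehat b(\theta))\big)_{k=1}^n .
\]
By \eqref{eq:norm} and \eqref{eq:ghat},
\begin{equation}\label{eq:test}
\|g_\delta\|_*\ge\frac M{\sqrt2}\,|\langle\delta,z_\theta\rangle|\qquad(\theta\in I).
\end{equation}
Choose $\theta\in I$ to be an odd multiple of $\pi/(4n)$. Then $|\sin2\theta|\ge\sin\frac\pi{2n}\ge\frac6n\sin\frac\pi{12}$, because $n\ge6$. Summing a geometric series gives
\[
\|z_\theta\|_2^2\ge\frac n2-\frac1{2|\sin2\theta|}\ge0.178\,n .
\]
With $\delta=\epsilon z_\theta$, inequality \eqref{eq:test} gives $S\ge\epsilon nM/8$. This proves (a).

\vspace{0.2cm}
\noindent\textbf{Step 3: Imposing two linear constraints.}
For (b), we need a perturbation that preserves the mean and, to first order, the variance.

\begin{lemma}\label{lem:codim}
Given any two vectors in $\mathbb R^n$, there is a $\delta$ orthogonal to both with $\|\delta\|_\infty\le1$ and $\|g_\delta\|_*\gtrsim TM$.
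\end{lemma}
\begin{proof}
Let $s=\lfloor n/6\rfloor\ge n/11$. The interval $2sI$ has length between $\pi/11$ and $\pi/6$. It therefore has a subinterval of length $\pi/22$ whose interior contains no multiple of $\pi$. Divide this subinterval into four equal parts, and call the three inner division points $2s\theta_1,2s\theta_2,2s\theta_3$. The six numbers $e^{\pm2is\theta_\nu}$ are separated by angles of at least $\pi/88$. Their $6\times6$ Vandermonde matrix $\mathbf W$ has unimodular entries and $|\det\mathbf W|\gtrsim1$, so $\|\mathbf W^{-1}\|\lesssim1$.

Choose $\alpha\in\mathbb R^3$ with $\|\alpha\|_1=1$ such that $\delta=\sum_\nu\alpha_\nu z_{\theta_\nu}$ satisfies the two constraints. Then $\|\delta\|_\infty\le1$. For each $1\le k\le s$, the vector $(\delta_{k+js})_{j=0}^5$ is $\mathbf W$ times a vector whose entries have moduli $|\alpha_\nu|/2$, each occurring twice. Its norm is thus $\gtrsim1$. Summing over $k$, we find
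\[
\max_\nu|\langle\delta,z_{\theta_\nu}\rangle|\ge\sum_\nu\alpha_\nu\langle\delta,z_{\theta_\nu}\rangle=\|\delta\|_2^2\gtrsim s\gtrsim T .
\]
Now apply \eqref{eq:test}.
\end{proof}

\noindent\textbf{Step 4: Proof of (b).}
Let $\epsilon\le1$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$ if $f=L$, and the identity if $f=H$. The centered version of $\X+U\delta$ is $\X+v$ with $v=UP\delta$. Since $\|v\|_2^2\le T/2$, we have $\|\X+v\|_2^2\asymp T$. Also $P\C=\C$, because $\X$ has mean zero. Hence
\[
\widetilde\rho_{\X+U\delta}-\widetilde\rho_\X=\frac{G_\delta+Q_\delta}{\|\X+v\|_2^2},\qquad
G_\delta=g_{P\delta}-2\langle\delta,\C\rangle\widetilde\rho_\X,\qquad
Q_\delta=\rho_v-\|v\|_2^2\,\widetilde\rho_\X .
\]
Let $G$ and $Q$ be the maxima of $\|G_\delta\|_*$ and $\|Q_\delta\|_*$ over $\|\delta\|_\infty\le1$. As $G_\delta$ is linear and $Q_\delta$ is quadratic, comparing $\delta$ with $-\delta$ gives
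\begin{equation}\label{eq:GQ}
T\widetilde S\asymp\epsilon G+\epsilon^2Q .
\end{equation}

\textbf{(1) The linear term.} The maximum of $\|2\langle\delta,\C\rangle\widetilde\rho_\X\|_*$ is $2\tau\|\C\|_1$. By \eqref{eq:lin}, $\big|G-2\tau\|\C\|_1\big|\le(T+1)M$. Lemma~\ref{lem:codim}, applied to $\mathbf 1$ and $\C$, gives a $\delta$ with $G_\delta=g_\delta$ and shows that $G\gtrsim TM$. Together these imply $G\asymp TM+\tau\|\C\|_1$.

\textbf{(2) The quadratic term.} By \eqref{eq:quad}, $\tau\le(T+1)/2$ and $Q\lesssim T^2$. Let $p=4\lfloor n/4\rfloor\ge n/2$. Let $\delta$ and $\delta'$ repeat the patterns $(1,-1,1,-1)$ and $(1,1,-1,-1)$ on the first $p$ coordinates and vanish elsewhere. Both have sum zero and the same norm, so $Q_\delta-Q_{\delta'}=\rho_{U\delta}-\rho_{U\delta'}$. The Fourier transform of this difference at $\pi/2$ is $|\widehat\delta(\pi)|^2-|\widehat{\delta'}(\pi)|^2=p^2$. By \eqref{eq:norm}, $Q\ge p^2/4$. Thus $Q\asymp T^2$.

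Substituting into \eqref{eq:GQ} proves (b) for $\epsilon\le1$. For $\epsilon\ge1$, use that $\widetilde S$ is nondecreasing in $\epsilon$ and at most $2T$.\hfill$\square$

\begin{proof}[Proof of Remark~\ref{rem:filter}]
The perturbation is still an isometric image of $\delta$. Equations \eqref{eq:expand} and \eqref{eq:ghat} hold with $b_j=\sum_tX_th_{t-j}$, and $|\widehat b|=|\widehat h\widehat\X|$. The perturbed signal and $b$ are each supported on fewer than $2T$ consecutive points. Step~1 therefore applies with $2T$ in place of $T$. Riesz's lemma, now with degree $2n$, gives an interval $I$ half as long. Lemma~\ref{lem:codim} follows with its angles halved, and this bounds the linear term from below. For the quadratic term, pick $\theta$ with $|\widehat h(\theta)|\ge\|h\|_2=1$. One of $\delta_k=\epsilon\cos2k\theta$ and $\delta_k=\epsilon\sin2k\theta$ has $|\widehat\delta(2\theta)|\ge\epsilon n/2$. By \eqref{eq:norm}, the quadratic term $\frac12(\Delta_\delta+\Delta_{-\delta})$ then has norm at least $\epsilon^2n^2/8$.
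\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Proposition~\ref{prop:l1} gives $\mathcal E_f\ge0$. By modulation, take $f=L$. The statement is homogeneous in $(\X,\epsilon)$, so take $\epsilon=\sqrt2$. Then $u=U^L\delta$ ranges over the sequences in $[-1,1]^T$ with $u_{2k-1}=u_{2k}$. Call $u$ a \textit{vertex} if all its entries are $\pm1$. Write
\[
F(u)=\|\Delta_\delta\|_*,\qquad N=\frac{T(T+1)}2,\qquad \xi=\Big|\sum_tX_t\Big|,\qquad M=M_L .
\]
We must show that $S_L\le N+(T+1)\xi+O(M^2)$, with no error term if $\|\X\|_\infty\le1/16$. This suffices because $\sqrt2/23<1/16$.

\vspace{0.2cm}
\noindent\textbf{Step 1: Reduction to vertices.}
Let $\delta^*$ be a maximizer and choose $s_l\in\{\pm1\}$ with $s_l\Delta_{\delta^*}(l)\ge0$. The quadratic polynomial
\[
\Phi(\delta)=\Delta_\delta(0)+\sum_{l\ge1}s_l\Delta_\delta(l)
\]
is at most $\|\Delta_\delta\|_*$. The coefficient of each $\delta_k^2$ is $1+s_1/2>0$, so $\Phi$ is convex in each coordinate and attains its maximum at a vertex. By \eqref{eq:CM},
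\[
\Delta_{\delta^*}(0)=\|\C^L+\delta^*\|_2^2-\|\C^L\|_2^2\ge-M^2 .
\]
Consequently some vertex has $F(u)\ge S_L-2M^2$, and some vertex has $F(u)=S_L$ if $\Delta_{\delta^*}(0)\ge0$.

The last condition holds when $\|\X\|_\infty\le1/16$. Otherwise the perturbed signal would have smaller norm than $\X$, and \eqref{eq:quad} would give $S_L\le(T+1)\|\X\|_2^2<N$, contradicting Proposition~\ref{prop:l1}.

\vspace{0.2cm}
\noindent\textbf{Step 2: The cost of a nonconstant vertex.}
Fix a vertex $u$, and let $m\le T/2$ be the number of entries with the minority sign. Let $A_l$ and $D_l$ count the indices $t$ with $u_tu_{t+l}=1$ and $u_tu_{t+l}=-1$. Put $E=\sum_{l\ge0}\min\{A_l,D_l\}$, so that $\|\rho_u\|_*=N-2E$.

\begin{lemma}\label{lem:stab}
$E\ge m(T+1)/14$.
\end{lemma}
\begin{proof}
At each lag fix a majority value of $u_tu_{t+l}$, and call the pair $(t,t+l)$ \textit{bad} if its product differs from that value. There are $E$ bad pairs. For a fixed $j$, there are $A_jD_j$ pairs $t<t'\le T-j$ with $u_tu_{t+j}\ne u_{t'}u_{t'+j}$. For each of them $u_tu_{t'}\ne u_{t+j}u_{t'+j}$, so one of $(t,t')$ and $(t+j,t'+j)$ is bad. Each bad pair arises at most twice in this way. Hence
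\begin{equation}\label{eq:AD}
(T-j)^2-\rho_u(j)^2=4A_jD_j\le8E .
\end{equation}
Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. Counting pairs of opposite signs gives
\begin{equation}\label{eq:count}
m(T-m)=\sum_{l\ge0}D_l=E+\sum_{l\ge0}\rho_u(l)^- .
\end{equation}
We claim that the last sum is at most $16E/3$. Since $u_{2k-1}=u_{2k}$,
\[
\rho_u(2k+1)=\tfrac12\big(\rho_u(2k)+\rho_u(2k+2)\big).
\]
If $\rho_u$ takes a negative value, it therefore does so at an even lag. Let $2k+2$ be the first such lag and put $y=T-2k-1$. Then $0\le\rho_u(2k)\le y+1$ and $-(y-1)\le\rho_u(2k+2)\le-1$, so $|\rho_u(2k+1)|\le y/2$. Now \eqref{eq:AD} with $j=2k+1$ gives $y^2\le32E/3$. As $\rho_u(l)\ge0$ for $0\le l\le2k$,
\[
\sum_{l\ge0}\rho_u(l)^-\le\frac y2+\frac{y(y-1)}2=\frac{y^2}2\le\frac{16E}3 .
\]
This proves the claim. By \eqref{eq:count}, $E\ge\frac3{19}m(T-m)\ge\frac3{38}mT$, which is at least $m(T+1)/14$ for $T\ge12$.
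\end{proof}

\noindent\textbf{Step 3: The exact value.}
Suppose $\|\X\|_\infty\le1/16$. At a vertex,
\[
\Delta_\delta(l)=\sum_{t=1}^{T-l}u_tu_{t+l}\,\big(1+u_tX_t+u_{t+l}X_{t+l}\big).
\]
Every weight in parentheses is at least $7/8$. Thus $|\Delta_\delta(l)|$ is at most the sum of the weights at lag $l$ minus $\frac74\min\{A_l,D_l\}$. The weights at all lags sum to $N+(T+1)\langle u,\X\rangle$, and $\langle u,\X\rangle\le\xi+m/8$. By Lemma~\ref{lem:stab},
\[
F(u)\le N+(T+1)\Big(\xi+\frac m8\Big)-\frac74E\le N+(T+1)\xi .
\]
With Step~1, this proves $\mathcal E_L=0$.

\vspace{0.2cm}
\noindent\textbf{Step 4: A bound for the long lags.}
Now let $\X\ne0$ be arbitrary. Let $\gamma$ be the linear term $g_\delta$ for one of the constant vertices $\delta=\pm\sqrt2\,\mathbf 1$. We claim that
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{j=1}^T\big(|\gamma(T-j)|-j/2\big)^+\lesssim M^2 .
\end{equation}
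By \eqref{eq:expand}, $|\gamma(T-j)|=\sqrt2\,|p_j+p'_j|$, where $p_j=\sum_{k\ge0}b^L_{j-2k}$ and $p'_j$ is the same sum for the reversed sequence $(b^L_{T+2-t})_t$. For an integer $J\ge1$ and $j\le J$, we have $p_j=(b^L*\chi)_j$, where $\chi$ is the indicator of $\{0,2,\dots,2J-2\}$. The Hausdorff--Young inequality~\cite{zygmund} states that $\|q\|_4\le\|\widehat q\|_{L^{4/3}}$, with normalized measure on the circle. Since $|\widehat\chi(\theta)|\le\min\{J,1/|\sin\theta|\}$, it gives
\[
\|b^L*\chi\|_4\le M\|\widehat\chi\|_{L^{4/3}}\lesssim MJ^{1/4}.
\]
The same bound holds for the reversed sequence. Hence, for every real $J>0$,
\[
\sum_{1\le j\le\min\{J,T\}}\gamma(T-j)^4\lesssim M^4J .
\]
By H\"older's inequality, the indices $j\le M$ contribute $\lesssim M^{3/4}M^{5/4}=M^2$ to $\Gamma$. For the other indices use $(y-j/2)^+\le8y^4/j^3$. The range $2^kM<j\le2^{k+1}M$ then contributes $\lesssim4^{-k}M^2$. Summing over $k\ge0$ proves \eqref{eq:Gamma}.

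\vspace{0.2cm}
\noindent\textbf{Step 5: The general remainder.}
Let $u$ be a vertex. If $m\ge T/32$, then Lemma~\ref{lem:stab} and \eqref{eq:lin} give
\[
F(u)\le N-2E+2TM\le N-\frac{T^2}{224}+2TM\le N+224M^2 .
\]
Suppose $m<T/32$, and define $\gamma$ using the majority sign of $u$. The corresponding constant vertex is at Euclidean distance $2\sqrt m$ from $u$. By \eqref{eq:lin},
\begin{equation}\label{eq:rest}
\|g_\delta-\gamma\|_*\le4M\sqrt{mT}\le\frac{mT}2+8M^2 .
\end{equation}
We have $\sum_{l\ge0}\rho_u(l)=N-2m(T-m)$ and $\sum_{l\ge0}\gamma(l)\le(T+1)\xi$. Since $D_l\le2m$, we also have $\rho_u(T-j)\ge j-4m$, and so
\[
\big(\rho_u(T-j)+\gamma(T-j)\big)^-\le(4m-j/2)^++\big(|\gamma(T-j)|-j/2\big)^+ .
\]
The right-hand side sums over $1\le j\le T$ to at most $16m^2+\Gamma$. Using $|y|=y+2y^-$, we obtain
\begin{align*}
\|\rho_u+\gamma\|_*&\le N+(T+1)\xi-2m(T-m)+32m^2+2\Gamma\\
&\le N+(T+1)\xi-\frac{mT}2+2\Gamma .
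\end{align*}
Adding \eqref{eq:rest} and using \eqref{eq:Gamma} gives $F(u)\le N+(T+1)\xi+O(M^2)$. Step~1 completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:factor}}\label{app:factor}
\noindent\textbf{Step 1: Comparing the peaks.}
The inverse Haar transform reads $\sqrt2\,\widehat\X(\theta)=(e^{i\theta}+1)\widehat{\C^L}(2\theta)+(e^{i\theta}-1)\widehat{\C^H}(2\theta)$. Multiplying by each filter and using \eqref{eq:CM}, we get
\begin{align}
M_H&\le M_L+2\|\C^H\|_1,\label{eq:MH}\\
M_L&\le2\|\widehat{\C^L}\|_\infty+\max_\theta\big|\sin\theta\;\widehat{\C^H}(2\theta)\big|.\label{eq:ML}
\end{align}
In Steps 1 and 2, let $\X$ be standardized and satisfy \eqref{eq:hyp}. Then $\|\C^H\|_1\le\sqrt n\|\C^L\|_2\le\sqrt nM_L$. Therefore
\begin{equation}\label{eq:peaks}
M_H\lesssim\sqrt TM_L,\qquad M_H\le\sqrt2\|\X\|_1\le\sqrt2\,T .
\end{equation}

\noindent\textbf{Step 2: Upper bounds.}
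Theorem~\ref{thm:peak}(a) gives $S_H-S_L\le(T+1)\epsilon M_H$. Dividing by its lower bound for $S_L$ and using \eqref{eq:peaks},
\[
\frac{S_H}{S_L}-1\lesssim\min\Big\{\frac{M_H}{M_L},\frac{M_H}{T\epsilon}\Big\}\lesssim\min\{\sqrt T,\epsilon^{-1}\}.
\]
For $\epsilon\ge1$, Theorem~\ref{thm:peak}(b) gives $\widetilde K\asymp1$, as claimed. Let $\epsilon\le1$. By that theorem and \eqref{eq:hyp}, $\widetilde S_H\lesssim\widetilde S_L+\epsilon M_H$. If $M_H\le2M_L$, this is $\lesssim\widetilde S_L$. Otherwise \eqref{eq:MH} and \eqref{eq:hyp} give $\|\C^L\|_1\ge M_H/4$. Moreover, \eqref{eq:norm} gives $\tau\ge\|\widehat\X\|_\infty^2/(2T)\ge M_H^2/(4T)$. With $y=M_H/T$, it follows that
\[
\frac{\widetilde S_L}{\epsilon M_H}\gtrsim\frac\epsilon y+\frac1{\sqrt T}+y^2\ge\frac1{\sqrt T}+\epsilon^{2/3}.
\]
This proves the upper bound on $\widetilde K$.

\vspace{0.2cm}
\noindent\textbf{Step 3: A family of signals.}
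For each power of two $\ell$, the Rudin--Shapiro sequence in $\{\pm1\}^\ell$ has Fourier transform bounded by $\sqrt{2\ell}$~\cite{rudin}. Let $p$ be the largest power of two not exceeding $n$. Form $\eta\in\mathbb R^n$ from the Rudin--Shapiro sequence of length $p/2$, followed by its negative and then by zeros. Thus $\sum_k\eta_k=0$ and $\|\widehat\eta\|_\infty\le2\sqrt p$.

For an integer $w$ with $\sqrt T/2\le w\le n$, let $a=(w/p)\eta$, let $d$ be the indicator of $\{1,\dots,w\}$, and put $\Y=U^La+U^Hd$. Then $\Y$ has mean zero, $\|a\|_1=\|d\|_1=w$, and $w\le\|\Y\|_2^2\le3w$. We also have
\[
\|\widehat a\|_\infty\lesssim\frac w{\sqrt T},\qquad|\sin\theta\;\widehat d(2\theta)|=|\sin w\theta|\le1,\qquad\widehat d(0)=w .
\]
To estimate $\tau$, write $\rho_\Y=\rho_{U^Hd}+q$. By \eqref{eq:quad}, $\|\rho_{U^Hd}\|_*\lesssim w^2$. Next, $|\widehat q|\le|\widehat{U^La}|\,(2|\widehat{U^Hd}|+|\widehat{U^La}|)$, so $\|q\|_2\lesssim w^{3/2}/\sqrt T$. By \eqref{eq:norm}, $\|q\|_*\lesssim w^{3/2}$.

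The signal $\X=\sqrt T\,\Y/\|\Y\|_2$ is standardized and satisfies \eqref{eq:hyp}. By \eqref{eq:CM}, \eqref{eq:ML}, and the preceding estimates,
\begin{equation}\label{eq:family}
M_H\gtrsim\sqrt{Tw},\qquad M_L\lesssim\sqrt w,\qquad\|\C^L\|_1\lesssim\sqrt{Tw},\qquad\tau\lesssim w .
\end{equation}

\noindent\textbf{Step 4: Lower bounds.}
Let $\mu=\min\{\sqrt T,\epsilon^{-1}\}$ and take $w=n$. Theorem~\ref{thm:peak}(a) and \eqref{eq:family} give $K\gtrsim T/(\sqrt T+T\epsilon)\gtrsim\mu$. Hence $K-1\gtrsim\mu$ once $\mu$ exceeds an absolute constant. For smaller $\mu$, use \eqref{eq:counter}, where $B\asymp T$:
\[
K-1\ge\frac{nB}{\kappa\epsilon+(n+1)B}\gtrsim\min\{1,\epsilon^{-1}\}\gtrsim\mu .
\]
Finally, let $\epsilon\le1$ and $\widetilde\mu=\min\{\sqrt T,\epsilon^{-2/3}\}$. The choice $w=\lceil n/\widetilde\mu\rceil\asymp T/\widetilde\mu$ is admissible in Step~3. Theorem~\ref{thm:peak}(b) and \eqref{eq:family} give
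\[
\frac{\widetilde S_L}{\widetilde S_H}\lesssim\epsilon\sqrt{\frac Tw}+\frac1{\sqrt T}+\frac wT\lesssim\frac1{\widetilde\mu},
\]
because $\epsilon\le\widetilde\mu^{-3/2}$. Thus $\widetilde K\gtrsim\widetilde\mu$.\hfill$\square$

\section{Proofs of the Corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Theorem~\ref{thm:peak}(a) gives the order of the ratio. Since $T\ge12$, it also gives, for $\X\neq0$,
\begin{equation}\label{eq:ratio}
\frac{S_H}{S_L}\le\frac{52}3\cdot\frac{M_H+T\epsilon/4}{M_L}.
\end{equation}
This proves (a). For (b), choose $\theta_0\in(0,\pi)$ with $\tan(\theta_0/2)=M_H/M_L$. By Parseval's identity,
\[
\pi T=\int_0^\pi|\widehat\X|^2\,d\theta\le\int_0^{\theta_0}\frac{M_L^2\,d\theta}{2\cos^2(\theta/2)}+\int_{\theta_0}^\pi\frac{M_H^2\,d\theta}{2\sin^2(\theta/2)}=2M_LM_H .
\]
As $M_H\le\|b^H\|_1=V/\sqrt2$, we get $M_L\ge\pi T/(\sqrt2V)$. Substitution into \eqref{eq:ratio} gives the upper bound. As $M_L\le\sqrt2\,T$, we also get $M_H\ge1$, and (a) gives the lower bound. For the normalized ratio, use $\tau\le T$, $\|\C^H\|_1\le V$, and $\|\C^L\|_1\le T$ in Theorem~\ref{thm:peak}(b). This yields
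\[
T\epsilon^2+\epsilon\lesssim\widetilde S_H\lesssim T\epsilon^2+V\epsilon,\qquad T\epsilon/V\lesssim\widetilde S_L\lesssim T\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:red}]
Write $Z_t=\phi Z_{t-1}+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,1-\phi^2)$. The sample mean is $O_P(T^{-1/2})$ and the sample standard deviation $\sigma$ tends to $1$. By the ergodic theorem, $\|\C^L\|_1/n$ and $\|\C^H\|_1/n$ tend to $\sqrt{2(1+\phi)/\pi}$ and $\sqrt{2(1-\phi)/\pi}$. This gives \eqref{eq:hyp}.

Take Fourier transforms over $1\le t\le T$. Uniformly in $\theta$, the recursion and the centering give
\[
(1-\phi e^{-i\theta})\widehat Z(\theta)=\widehat\zeta(\theta)+O_P(1),\qquad\sigma\widehat\X(\theta)=\widehat Z(\theta)+O_P(\sqrt T).
\]
On any fixed arc, $\max|\widehat\zeta|^2\asymp(1-\phi)T\log T$ with probability tending to one. For the lower bound, the values of $|\widehat\zeta|^2/((1-\phi^2)T)$ at the frequencies $2\pi j/T\in(0,\pi)$ are independent standard exponentials. For the upper bound, Riesz's lemma reduces the maximum over the circle to a grid of $O(T)$ points, where a Gaussian tail bound applies.

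Since $|1-\phi e^{-i\theta}|^2=(1-\phi)^2\cos^2\frac\theta2+(1+\phi)^2\sin^2\frac\theta2$, the maxima of $|\cos\frac\theta2|/|1-\phi e^{-i\theta}|$ and $|\sin\frac\theta2|/|1-\phi e^{-i\theta}|$ are $1/(1-\phi)$ and $1/(1+\phi)$. Each function exceeds half its maximum on a fixed arc. With probability tending to one, therefore,
\[
M_L^2\asymp\frac{T\log T}{1-\phi},\qquad M_H^2\asymp(1-\phi)\,T\log T .
\]
Corollary~\ref{cor:gain}(a) now gives the claim for small budgets.

Finally, $\sum_kC^H_k=-\widehat Z(\pi)/(\sqrt2\sigma)$, so $T^{-1/2}\sum_kC^H_k$ has a nondegenerate normal limit. Since $\sum_kC_k^L=0$, Theorem~\ref{thm:exact} gives, for all $\epsilon\ge\epsilon_T$,
\[
S_H-S_L\ge(T+1)\,\epsilon_T\Big|\sum_kC^H_k\Big|-O(M_L^2).
\]
The right-hand side is positive with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:3d}]
Each $2\times2$ spatial block has its own vector $\delta\in[-\epsilon,\epsilon]^n$ of coefficient perturbations. It changes each of the four series in the block by $\pm\frac12U^{f_1}\delta$. Normalized autocorrelation is unchanged by shifting or rescaling a series, so bounding each location separately gives the upper bound. For the lower bound, optimize $\delta$ in each block for the location with the largest of the four summands. The vectors that make one of the four series constant form a nowhere dense set, so by continuity their exclusion does not change this supremum.
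\end{proof}

\end{document}
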